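# Spherical Convolutional Neural Networks: Stability to Parallax and Occlusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical convolutional neural networks (Spherical CNNs) process signals obtained by casting rays from a viewpoint into a 3D scene. Existing stability theory models a change of the signal as a diffeomorphism of the sphere. A displacement of the viewpoint is not of this form, because surfaces at different depths slide past one another, appear and disappear. We determine the stability of Spherical CNNs to such changes, uniformly over all scenes. For a network with $L$ multiscale layers followed by pooling, a perturbation of size $\epsilon$ changes the output by $O(\sqrt\epsilon\,\log^L(1/\epsilon))$ in root mean square over the viewpoint. The constant does not depend on textures, occlusions, bandwidth or width. For every $L$, a fixed single-feature ReLU network attains this rate. We also determine which deformations of the scene admit such a guarantee. Every smooth deformation is stable on scenes with two layers of surfaces, while with three or more layers exactly the projective ones are.

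**Keywords:** Spherical convolutional neural networks, viewpoint perturbations, occlusion, velocity averaging, stability analysis

## 1. Introduction

A panoramic camera records the color of the first surface met in each direction, and a LIDAR records the distance to that surface. A 3D shape is commonly encoded by casting rays from an interior point. In each case the data form a spherical signal that depends on a scene and on a viewpoint. The orientation and the exact position of the sensor are usually irrelevant to the task, so a good architecture should be insensitive to both.

Spherical CNNs [2, 3] handle orientation through rotation equivariance. Gao, Gama and Ribeiro [1] studied the next step, and bounded the response of networks with Lipschitz filters to diffeomorphisms of the sphere that are close to rotations. They motivate this model by the changes that different viewing angles and distances produce. Deformation stability goes back to Mallat [4]. It has been developed for kernel networks [5], rough deformations [6], wave-packet filters [7], and scattering on manifolds and on the sphere [8, 9].

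In all of these results the new signal is a warp of the old one, which is not what a moving sensor sees. A point is displaced by an amount that depends on its depth, so the displacement jumps at every silhouette. Content that is absent from one view is present in the next. In foliage, or behind a fence, this happens throughout the image. Certificates for camera motion have been obtained by randomized smoothing [10, 11], but they are computed from a point cloud of the particular scene. We know of no earlier bound for deep convolutional features that holds for all scenes.

This paper proves such a bound and shows that it is sharp. The one property shared by all scenes is that the signal is transported along rays in free space, and we show that this property suffices. Our contributions are as follows.

(i) *Stability of spherical convolutional filters (Section 3).* We introduce ray perturbations, which move both the origin and the direction of every ray. We prove that multiscale filters preserve half a derivative of regularity along rays, up to a logarithm, and that this regularity controls the effect of ray perturbations [Thm. 1].

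(ii) *Stability of Spherical CNNs (Section 4).* We prove the rate $\sqrt\epsilon\log^L(1/\epsilon)$ for arbitrary scenes [Thm. 2]. We then show that a smooth deformation of space is stable on all scenes if and only if it is projective, and that failure first occurs with three layers of surfaces [Thm. 3].

(iii) *Optimality (Section 5).* Neither the exponent $1/2$ nor the power $L$ of the logarithm can be improved. Neither the average over viewpoints nor the regularity of the frequency responses can be dropped [Thm. 4].

Several ingredients come from elsewhere. For a linear average and a pure translation, our bound is essentially the velocity averaging lemma of Golse, Lions, Perthame and Sentis [13]. That lemma cannot be applied after a convolutional layer, because filtering mixes rays and destroys the transport equation. The main new step is to find a substitute that survives both filters and nonlinearities. We use the layer-by-layer commutator scheme of [4], a simple case of Calderón's commutator estimate [14], and an estimate in the spirit of Stein's power-weighted inequalities [15]. The counterexamples use moiré patterns [18]. They are related to Falconer's sets with prescribed projections [17], and to Mattila's theorem that nonprojective maps of the plane do not preserve null sets of integralgeometric measure [16]. Section 6 concludes, and the appendices contain the proofs.

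## 2. Spherical Convolutional Neural Networks

We fix notation for signals in Sec. 2.1, for filters in Sec. 2.2, and for the architecture in Sec. 2.3. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

### 2.1 Spherical signal

Let $\mathbb S_2$ be the unit sphere and $\mu$ its rotation-invariant probability measure. A spherical signal with $F$ features is a map $x:\mathbb S_2\to\mathbb R^F$ with $\|x\|^2=\int|x|^2d\mu<\infty$. As in [1], signals are compared in the *rotation distance*
$$\|x-y\|_{\mathrm{SO}(3)}=\inf_{r\in \mathrm{SO}(3)}\|x-y\circ r\|.$$

### 2.2 Spherical convolution

Let $\Pi_n$ be the projection onto spherical harmonics of degree $n$. A bank of spherical convolutional filters has the form $H=\sum_{n\ge0}\hat h(n)\Pi_n$, where the frequency response $\hat h(n)$ is a real matrix acting on the features [2]. Matrices carry the operator norm.

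**Definition 1 (Integral Lipschitz and pooling filters).** A filter $H$ is *integral Lipschitz* with constant $C_h$ if
$$\|\hat h(n)\|\le C_h,\qquad (n+1)\|\hat h(n+1)-\hat h(n)\|\le C_h\qquad\text{for all }n\ge 0.$$
A filter $P$ is a *pooling filter* with constant $C_P$ if its response at degree $n$ has norm at most $C_P/(n+1)$.

The first condition is the spherical form of the one used for graph filters in [12]. It holds for the identity, for heat kernels of any width, and for smooth dyadic wavelet banks, uniformly in the number of scales. Such filters can retain arbitrarily fine detail.

Global averaging is a pooling filter. So is every Lipschitz filter of [1]. Indeed, a kernel bounded by $C_h$ with Lipschitz constant $C_h$ gives $\|Hx\|\le C_h\|x\|$ and $\|\nabla Hx\|\le C_h\|x\|$, whence $(n+1)|\hat h(n)|\le\sqrt2\,C_h$.

### 2.3 Spherical convolutional neural network

We consider networks with $L\ge0$ layers followed by pooling,
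$$x_0=x,\qquad x_\ell=\sigma_\ell(H_\ell x_{\ell-1})\quad(\ell=1,\dots,L),\qquad \Phi(x)=Px_L. \tag{1}$$
Each $H_\ell$ is integral Lipschitz with constant $C_h$, and $P$ is a pooling filter with constant $C_P$. Each $\sigma_\ell$ acts pointwise on feature vectors, is $C_\sigma$-Lipschitz, and satisfies $\sigma_\ell(0)=0$. The numbers of features are arbitrary. Every such network satisfies $\Phi(x\circ r)=\Phi(x)\circ r$ for all rotations $r$.

## 3. Stability of Spherical Convolutional Filters

One view does not determine the neighboring views. We therefore treat all views from a region of free space as a single object.

### 3.1 View fields

Let $B_R$ be the open ball of radius $R$ about the origin. We choose units so that $\overline B_2$ is free of surfaces, and we evaluate the network at viewpoints $p\in B_1$. Let $T=u\cdot\nabla_p$ be the derivative along the ray with origin $p$ and direction $u$.

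**Definition 2 (View field).** A *view field* is a map $X:B_2\times\mathbb S_2\to\mathbb R^F$ such that
$$\|X\|_*:=\|X\|_{L^2(B_2\times\mathbb S_2)}+\|TX\|_{L^2(B_2\times\mathbb S_2)}<\infty,$$
where $TX$ is taken in the sense of distributions. The *view* from $p$ is the spherical signal $X_p=X(p,\cdot)$.

A *scene* is any compact set disjoint from $\overline B_2$, together with a bounded Borel color function on it. It produces two basic view fields, both set to zero on rays that miss the scene.

- The *color field*, or light field [19], gives the color of the first point hit. It is constant along rays in $B_2$, so $TX=0$.
- The *range field* gives the distance to the first point hit, or to the last one as in the shape encoding of [1, 2]. It satisfies $|TX|\le1$.

Thus $\|X\|_*$ is bounded in terms of the largest color or range alone, however intricate the scene is.

### 3.2 Ray perturbations

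**Definition 3 (Ray perturbation).** A *ray perturbation of size $\epsilon$* is a map
$$\Gamma(p,u)=\Big(p+a(p,u),\ \frac{u+b(p,u)}{|u+b(p,u)|}\Big),$$
where $a,b:B_2\times\mathbb S_2\to\mathbb R^3$ are smooth and their derivatives of orders $0$ to $4$ are bounded by $\epsilon$. Given arbitrary rotations $r_p$ of the sensor, the perturbed views are
$$\tilde X_p(u)=X\big(\Gamma(p,r_pu)\big),\qquad p\in B_1. \tag{2}$$

Taking $a=0$ gives smooth diffeomorphisms close to rotations, as in [1]. Taking $a$ constant and $b=0$ gives a rigid motion of the sensor, with all the resulting parallax and occlusion. Letting $a$ depend on $u$ models a LIDAR that moves during its sweep, or a camera rig without a single optical center.

Fix a smooth function $\chi(p)$ that equals $1$ on $B_{3/2}$ and has compact support in $B_2$. We replace $a,b$ by $\chi a,\chi b$, which leaves (2) unchanged. For $\epsilon$ below an absolute constant $\epsilon_0\le 1/2$, this makes $\Gamma$ a diffeomorphism of $\mathbb M=\mathbb R^3\times\mathbb S_2$.

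### 3.3 Stability to ray perturbations

Filters and nonlinearities act on $f\in L^2(\mathbb M)$ separately at each viewpoint. For functions on $\mathbb M$, the norm $\|\cdot\|$ is that of $L^2(dp\,d\mu)$.

**Definition 4 (Regularity along rays).** Let $U_tf(p,u)=f(p+tu,u)$. Set $\omega_0(f)=\|f\|$ and, for $k\ge1$,
$$\omega_k(f)=2^{k/2}\Big(\frac12\int_0^\infty 2^ke^{-2^kt}\,\|U_tf-f\|^2\,dt\Big)^{1/2}. \tag{3}$$
For $k\ge0$, write $\|f\|_{(k)}=\sum_{j=0}^k\omega_j(f)$.

This is a Besov norm of order $1/2$ in the ray direction, truncated at length $2^{-k}$. It requires no regularity across rays.

**Theorem 1 (Stability of spherical filters).** *Let $H$ be integral Lipschitz with constant $C_h$, let $P$ be a pooling filter with constant $C_P$, and let $f\in L^2(\mathbb M)$. For every $k\ge0$,*
$$\omega_k(Hf)\le CC_h\|f\|_{(k)}. \tag{4}$$
*If $\Gamma$ is a ray perturbation of size $\epsilon\le\epsilon_0$ and $K=\lceil\log_2(1/\epsilon)\rceil$, then*
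$$\|H(f\circ\Gamma)-(Hf)\circ\Gamma\|\le CC_h\sqrt\epsilon\,\|f\|_{(K)}, \tag{5}$$
$$\|P(f\circ\Gamma)-Pf\|\le CC_P\sqrt\epsilon\,\|f\|_{(K)}. \tag{6}$$

*Proof.* See Appendix A. ∎

The mechanism is geometric. Suppose that a component of the field oscillates rapidly with the viewpoint, at frequency $\eta$, but slowly along rays. It must then be confined to directions nearly perpendicular to $\eta$, which form a thin band around a great circle. A thin band carries little low-frequency energy. It therefore contributes little to pooling, and an integral Lipschitz filter moves little of its energy far from the band.

## 4. Stability of Spherical Convolutional Neural Networks

The quantities $\omega_k$ are built from differences of values, so they pass through Lipschitz nonlinearities. This allows Theorem 1 to be iterated. We measure the change of the output by
$$\mathcal D_\Phi(X,\tilde X)=\Big(\int_{B_1}\|\Phi(\tilde X_p)-\Phi(X_p)\|_{\mathrm{SO}(3)}^2\,dp\Big)^{1/2}.$$

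### 4.1 Stability to ray perturbations

**Theorem 2 (Stability of Spherical CNNs).** *Let $\Phi$ be a network of the form (1) and let $X$ be any view field. Let $\tilde X$ be given by (2) for a ray perturbation of size $\epsilon\le\epsilon_0$, and put $K=\lceil\log_2(1/\epsilon)\rceil$. Then*
$$\mathcal D_\Phi(X,\tilde X)\le C\,C_P\,(CC_hC_\sigma)^L\binom{K+L}{L}\sqrt\epsilon\;\|X\|_*. \tag{7}$$
*In particular, $\mathcal D_\Phi(X,\tilde X)=O\big(\sqrt\epsilon\log^L(1/\epsilon)\big)\|X\|_*$ for each fixed network.*

*Proof.* See Appendix B. ∎

The bound separates three effects.

1. The factor $\sqrt\epsilon$ is the cost of unrestricted occlusion. It replaces the linear rate that holds for warps.
2. The binomial factor is the cost of processing fine detail before pooling. Each multiscale layer contributes one logarithm.
3. The scene enters only through $\|X\|_*$. The number of objects, the length of their silhouettes and the roughness of their textures play no role.

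By Chebyshev's inequality, the output moves by more than $\gamma$ on a fraction $O(\epsilon\log^{2L}(1/\epsilon)\|X\|_*^2/\gamma^2)$ of the viewpoints. Outside this set, every decision taken with margin greater than $\gamma$ in the rotation distance is preserved.

For the networks considered in [1], no logarithm is needed.

**Corollary 1.** *Let $\Phi$ be a Spherical CNN of any depth with Lipschitz filters and Lipschitz nonlinearities in the sense of [1]. For $X,\tilde X$ as in Theorem 2, we have $\mathcal D_\Phi(X,\tilde X)\le C_\Phi\sqrt\epsilon\,\|X\|_*$, where $C_\Phi$ depends only on $\Phi$.*

*Proof.* See Appendix B. ∎

### 4.2 Stability to deformations of the scene

We now deform the objects themselves. Let $V$ be a smooth vector field on $\{|q|>2\}$, with local flow $\Psi_\epsilon$. The flow moves each point of a scene together with its color. Let $X$ and $X^\epsilon$ be the color fields before and after the deformation.

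We call $V$ *projective* if
$$V(q)=v_0+Mq+(v_1\cdot q)\,q$$
for some vectors $v_0,v_1$ and some matrix $M$. A *layer* is the boundary of a smooth convex body containing $\overline B_2$ in its interior. A scene contained in a union of nested layers may have arbitrary holes and colors on each of them.

**Theorem 3 (Stable deformations of space).**

*(a) Let $\mathcal C\subset\{|q|>2\}$ be compact. Suppose that $V$ is projective, or that $\mathcal C$ is the union of two disjoint nested layers. There is $\epsilon_1=\epsilon_1(V,\mathcal C)>0$ such that, for every network (1), every scene in $\mathcal C$ and every $0<\epsilon\le\epsilon_1$,*
$$\mathcal D_\Phi(X,X^\epsilon)\le C_{\Phi,V,\mathcal C}\,\sqrt\epsilon\,\log^L(1/\epsilon)\,\|X\|_*.$$

*(b) Suppose that $V$ is not projective. There are three disjoint nested layers, an open set $\Omega\subset B_1$ and $c_V>0$ with the following property. For every small $\epsilon>0$, some scene on these layers with colors in $\{0,1\}$ satisfies*
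$$\int_\Omega\int_{\mathbb S_2} X_p\,d\mu\,dp\ge c_V,\qquad X_p^\epsilon=0\quad\text{for all }p\in\Omega.$$

*Proof.* See Appendix C. ∎

In case (b), an arbitrarily small smooth deformation turns a visible scene completely black on a fixed open set of viewpoints. Even global averaging then has no modulus of continuity that is uniform over scenes. Stability to deformations of the sphere therefore does not imply stability to deformations of the objects. The vector fields that are stable on all scenes form exactly the 15-dimensional projective Lie algebra.

## 5. Extremal Scenes

We test Theorem 2 on explicit scenes that can be analyzed by hand. All colors are $0$ (black) or $1$ (white), $P$ is global averaging, and the perturbation is a translation, $\tilde X_p=X_{p+t}$ with $|t|=\epsilon$.

**Theorem 4 (Optimality).**

*(a) There is a scalar integral Lipschitz filter $H$ with the following property. For $L\ge0$, let $\Phi$ be the network (1) with $H_\ell=H$ and $\sigma_\ell=\mathrm{ReLU}$ in every layer. For every $\epsilon$ small enough in terms of $L$, some scene and some translation satisfy*
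$$\mathcal D_\Phi(X,\tilde X)\ge c_L\sqrt\epsilon\,\log^L(1/\epsilon)\,\|X\|_*>0.$$

*(b) For every small $\epsilon$, there are a filter with $\hat h(n)\in\{-1,1\}$, a scene and a translation such that $\Phi(x)=\int|Hx|\,d\mu$ satisfies $\mathcal D_\Phi(X,\tilde X)\ge c\|X\|_*>0$.*

*(c) For every small $\epsilon$, there are a scene and a translation such that $\int X_p\,d\mu\ge c$ and $\tilde X_p=0$ on a set of viewpoints in $B_1$ of volume at least $c\epsilon$.*

*Proof.* See Appendix D. ∎

Part (a) shows that the dependence on $\epsilon$ in (7) is exact at every depth. Its case $L=0$ shows the same for Corollary 1. The scene is a white ring seen through a slit. Part (b) shows that bounding the operator norms of the filters gives no uniform stability by itself. Part (c) uses a fence in front of a striped wall. It rules out a bound at every individual viewpoint, and it shows that the fraction of exceptional viewpoints given after Theorem 2 is correct up to logarithms.

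## 6. Conclusions

Spherical CNNs with integral Lipschitz filters are stable to motion of the sensor in every scene, on average over the viewpoint. The exact rate at depth $L$ is $\sqrt\epsilon\log^L(1/\epsilon)$. The reason is that filters and nonlinearities nearly preserve half a derivative of regularity along rays, which pooling converts into regularity in the viewpoint. The guarantee extends to all smooth deformations of two-layer scenes and, for general scenes, to the projective deformations and no others. Our results concern continuous signals. We do not claim that the exponential constant in (7), or the four derivatives in Definition 3, are optimal.

## Appendix A. Proof of Theorem 1

Let $R_i=(e_i\times u)\cdot\nabla_u$, $i=1,2,3$, be the generators of rotations. They commute with every filter, and $\sum_iR_i^2=\Delta$ is the spherical Laplacian. Let $\Lambda=(1-\Delta)^{1/2}$. Its eigenvalue at degree $n$ is $\sqrt{1+n+n^2}\le n+1$.

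We need three lemmas on the sphere. They hold equally for complex-valued signals.

**Lemma 1.** *If $H$ is integral Lipschitz and $\alpha\in C^3(\mathbb S_2)$ is scalar, then $\|[H,\alpha]x\|\le CC_h\|\alpha\|_{C^3}\|\Lambda^{-1}x\|$.*

*Proof.* Write $[H,\alpha]=\sum_{m\ne0}Y_m$, where
$$Y_m=\sum_n\big(\hat h(n+m)-\hat h(n)\big)\Pi_{n+m}\,\alpha\,\Pi_n.$$
We have $(n+1)\|\hat h(n+m)-\hat h(n)\|\le4C_h|m|$. For $|m|\le(n+1)/2$ this follows by summing increments, and otherwise it follows from boundedness. For fixed $m$, the summands have mutually orthogonal domains and mutually orthogonal ranges. Hence
$$\|Y_m\Lambda\|\le4C_h|m|\sup_n\|\Pi_{n+m}\alpha\Pi_n\|.$$
Subtracting from $\alpha$ a polynomial of degree less than $|m|$ does not change $\Pi_{n+m}\alpha\Pi_n$. By Jackson's theorem on the sphere [20, Ch. 4], some such polynomial is uniformly within $C|m|^{-3}\|\alpha\|_{C^3}$ of $\alpha$. Summing over $m$ proves the lemma. ∎

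**Lemma 2.** *Let $e$ be a unit vector and $\delta,N>0$. If $x$ is supported in $\{|e\cdot u|\le\delta\}$, then*
$$\|N(\Lambda^2+N^2)^{-1/2}x\|\le C\sqrt{\delta N}\,\|x\|.$$

*Proof.* The operator has norm at most $\min(1,N)\le\sqrt N$, so we may assume $\delta\le1/2$. For smooth $y$, let $m(s)$ be the mean of $|y|^2$ over the circle $e\cdot u=s$. For $|s|\le1/2$,
$$m(s)\le\int_{-1/2}^{1/2}(m+|m'|)\le C\|y\|\,\|\Lambda y\|\le\frac CN\|(\Lambda^2+N^2)^{1/2}y\|^2.$$
Integrating over $|s|\le\delta$ shows that $\mathbf 1_{|e\cdot u|\le\delta}(\Lambda^2+N^2)^{-1/2}$ has norm at most $C\sqrt{\delta/N}$. The claim follows by taking adjoints. ∎

**Lemma 3.** *In the setting of Lemma 2, suppose that $\delta N\le1$ and that $H$ is integral Lipschitz. Then*
$$\|\min(1,N|e\cdot u|)\,Hx\|\le CC_h\sqrt{\delta N}\,\|x\|.$$

*Proof.* Split $H=H^\flat+H^\sharp$, where $\hat h^\sharp(n)=\frac{n+1}{n+1+N}\hat h(n)$. The response of $H^\flat$ has norm at most $C_hN/(n+1+N)$. So Lemma 2 bounds $\|H^\flat x\|$ as required.

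The increments of the other response satisfy
$$\|\hat h^\sharp(n+1)-\hat h^\sharp(n)\|\le \frac{2C_h}{n+1+N}.$$
Multiplication by $s=e\cdot u$ maps degree $n$ into degrees $n\pm1$, and thus
$$[s,H^\sharp]=\sum_\pm\sum_n\big(\hat h^\sharp(n)-\hat h^\sharp(n\pm1)\big)\Pi_{n\pm1}s\Pi_n.$$
Orthogonality for each sign gives $\|[s,H^\sharp]x\|\le6C_h\|(\Lambda^2+N^2)^{-1/2}x\|$. Since $\|sx\|\le\delta\|x\|$, Lemma 2 yields
$$N\|sH^\sharp x\|\le N\|H^\sharp(sx)\|+N\|[s,H^\sharp]x\|\le C_h\big(\delta N+C\sqrt{\delta N}\big)\|x\|.$$
As $\delta N\le\sqrt{\delta N}$, the lemma follows. ∎

**Proof of Theorem 1.**

*Step 1: regularity along rays.* Take the Fourier transform in $p$, with dual variable $\eta$, and put $\lambda=\eta\cdot u$. Filters act separately at each $\eta$, and $U_t$ is multiplication by $e^{it\lambda}$. Evaluating the integral in (3) gives
$$\omega_k(f)=2^{k/2}\Big\|\frac{\lambda}{\sqrt{\lambda^2+4^k}}\hat f\Big\|,\qquad k\ge1. \tag{8}$$
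Let $Q_0$ be the projection onto $|\lambda|\le1$. For $j\ge1$, let $Q_j$ be the projection onto $2^{j-1}<|\lambda|\le2^j$. Put $Q_{\ge k}=\sum_{j\ge k}Q_j$. By (8), and trivially for $k=0$,
$$2^{k/2}\|Q_kf\|\le2^{k/2}\|Q_{\ge k}f\|\le\sqrt5\,\omega_k(f). \tag{9}$$

Estimate (4) is clear for $k=0$. For $k\ge1$, decompose $f=\sum_{j<k}Q_jf+Q_{\ge k}f$. The last term satisfies
$$\omega_k(HQ_{\ge k}f)\le2^{k/2}C_h\|Q_{\ge k}f\|\le\sqrt5\,C_h\omega_k(f).$$
For $j<k$, apply Lemma 3 at each $\eta\neq0$ with $e=\eta/|\eta|$, $\delta=2^j/|\eta|$ and $N=2^{-k}|\eta|$. The multiplier in (8) has modulus at most $\min(1,N|e\cdot u|)$. Therefore
$$\omega_k(HQ_jf)\le CC_h2^{k/2}2^{(j-k)/2}\|Q_jf\|\le CC_h\omega_j(f).$$
Summing these bounds proves (4).

*Step 2: an averaging inequality.* Define
$$D_i=\epsilon\partial_{p_i},\qquad A=\Lambda^2-\sum_iD_i^2,\qquad G=\Lambda^2A^{-1},\qquad Z=(1-G)^{1/2}.$$
In the Fourier variable, $A=\Lambda^2+\epsilon^2|\eta|^2$ and $Z=\epsilon|\eta|A^{-1/2}$. These operators commute with all filters and with all $D_i$ and $R_i$. Each of
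$$G,\quad Z,\quad A^{-1/2},\quad D_iA^{-1/2},\quad R_iA^{-1/2},\quad \Lambda A^{-1/2}$$
has norm at most $1$. Put
$$\|g\|_-=\|A^{-1/2}g\|,\qquad [g]_\epsilon=\|Zg\|+\epsilon\|g\|.$$
Then
$$\|Zg\|^2=\sum_i\|D_ig\|_-^2,\qquad \|R_ig\|_-\le\|g\|,\qquad\|\Lambda^{-1}Gg\|\le\|g\|_-. \tag{10}$$

Lemma 2, with $\delta=2^j/|\eta|$ and $N=\epsilon|\eta|$, gives
$$\|ZQ_jf\|\le C\sqrt{\epsilon2^j}\,\|Q_jf\|\le C\sqrt\epsilon\,\omega_j(f).$$
By (9) we also have $\|Q_{\ge K}f\|\le\sqrt{5\epsilon}\,\omega_K(f)$. Hence
$$[f]_\epsilon\le C\sqrt\epsilon\,\|f\|_{(K)}. \tag{11}$$
It remains to bound the left sides of (5) and (6) by $CC_h[f]_\epsilon$ and $CC_P[f]_\epsilon$, respectively. By density we may assume that $f$ is smooth with compact support.

*Step 3: a path of perturbations.* For $s\in[0,1]$, let $\Gamma_s$ be the perturbation defined by $sa$ and $sb$. Both $\Gamma_s$ and its inverse are within $C\epsilon$ of the identity in $C^4$.

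The function $f^s=f\circ\Gamma_s$ satisfies $\partial_sf^s=W_sf^s$, where $W_s$ is the vector field $(D\Gamma_s)^{-1}\partial_s\Gamma_s$. A tangent vector $w$ at $u$ equals $\sum_i(u\times w)_i\,e_i\times u$. We can therefore write
$$W_s=\sum_i\alpha_iD_i+\epsilon\sum_i\beta_iR_i,\qquad\|\alpha_i\|_{C^3(\mathbb M)}+\|\beta_i\|_{C^3(\mathbb M)}\le C. \tag{12}$$

The norm $\|\cdot\|_-$ is dual to the norm given by
$$\|g\|_+^2=\|g\|^2+\|\nabla_ug\|^2+\epsilon^2\|\nabla_pg\|^2.$$
Multiplication by a function of bounded $C^1$ norm is bounded for $\|\cdot\|_+$, uniformly in $\epsilon$. So is composition with $\Gamma_s^{\pm1}$, by the chain rule, because the $u$-derivative of its $\mathbb R^3$ component is $O(\epsilon)$. The adjoint of such a composition is the inverse composition times a Jacobian of bounded $C^1$ norm. Both operations are thus uniformly bounded for $\|\cdot\|_-$ as well.

The chain rule also gives
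$$D_if^s=\sum_jc_{ij}\,(D_jf)\circ\Gamma_s+\epsilon\sum_jc'_{ij}\,(R_jf)\circ\Gamma_s,$$
with coefficients bounded in $C^1$. Together with (10) and (12), these facts yield
$$[f^s]_\epsilon\le C[f]_\epsilon,\qquad\|W_sg\|_-\le C[g]_\epsilon. \tag{13}$$

*Step 4: pooling.* Since $1=Z^2+G$,
$$P(f\circ\Gamma-f)=PZ^2(f^1-f)+\int_0^1PGW_sf^s\,ds.$$
Definition 1 and (10) give $\|PGg\|\le C_P\|\Lambda^{-1}Gg\|\le C_P\|g\|_-$. By (13), both terms on the right have norm at most $CC_P[f]_\epsilon$. This proves (6).

*Step 5: commutation.* Write $W=W_s$ and expand $[HG,W]=[H,W]G+H[G,W]$. By (12),
$$[H,W]=\sum_i[H,\alpha_i]D_i+\epsilon\sum_i[H,\beta_i]R_i.$$
Applying Lemma 1 at each $p$, and then (10), we get
$$\|[H,W]Gg\|\le CC_h\sum_i\big(\|D_ig\|_-+\epsilon\|R_ig\|_-\big)\le CC_h[g]_\epsilon.$$

For the second term we use
$$[G,W]=[\Lambda^2,W]A^{-1}-G[A,W]A^{-1}.$$
By Leibniz's rule, $[\Lambda^2,W]$ and $[A,W]$ are finite sums of bounded functions times the operators
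$$D_i,\quad D_iD_j,\quad D_iR_j,\quad \epsilon R_i,\quad \epsilon R_iR_j.$$
Applied to $A^{-1}g$, the first three give norm at most $\|D_ig\|_-$, and the last two give norm at most $\epsilon\|g\|$. Hence $\|[G,W]g\|\le C[g]_\epsilon$, and so
$$\|[HG,W]g\|\le CC_h[g]_\epsilon.$$

Now integrate the identity
$$\frac{d}{ds}\Big((HGf^s)\circ\Gamma_s^{-1}\Big)=\big([HG,W_s]f^s\big)\circ\Gamma_s^{-1}$$
over $[0,1]$. The Jacobians are bounded, so (13) gives
$$\|HG(f\circ\Gamma)-(HGf)\circ\Gamma\|\le CC_h[f]_\epsilon.$$
Finally, $\|(H-HG)g\|\le C_h\|Zg\|$. Using this with $g=f$ and $g=f^1$, we may replace $HG$ by $H$. This proves (5). ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

By rotation equivariance, $\mathcal D_\Phi$ does not depend on the rotations $r_p$. We take them to be the identity. Define
$$f_0=\chi X,\qquad\tilde f_0=f_0\circ\Gamma,\qquad f_\ell=\sigma_\ell(H_\ell f_{\ell-1}),\qquad\tilde f_\ell=\sigma_\ell(H_\ell\tilde f_{\ell-1}).$$
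At every $p\in B_1$, the inputs $f_0$ and $\tilde f_0$ agree with $X_p$ and $\tilde X_p$. Thus $\mathcal D_\Phi\le\|P\tilde f_L-Pf_L\|$.

We first bound the regularity of the unperturbed features. By (8), $\omega_k(f_0)\le2^{-k/2}\|Tf_0\|$ for $k\ge1$. Hence $\|f_0\|_{(k)}\le C\|X\|_*$ for all $k$.

Definition 4 shows directly that $\omega_k(\sigma_\ell(g))\le C_\sigma\omega_k(g)$. Let $C_1\ge2$ be an admissible constant in (4). Then
$$\|f_\ell\|_{(k)}\le C_1C_hC_\sigma\sum_{j=0}^k\|f_{\ell-1}\|_{(j)}.$$
Since $\sum_{j\le k}\binom{j+\ell-1}{\ell-1}=\binom{k+\ell}{\ell}$, induction gives
$$\|f_\ell\|_{(k)}\le C(C_1C_hC_\sigma)^\ell\binom{k+\ell}{\ell}\|X\|_*. \tag{14}$$

Next let $d_\ell=\|\tilde f_\ell-f_\ell\circ\Gamma\|$, so that $d_0=0$. Nonlinearities commute with composition by $\Gamma$. Therefore (5) gives
$$d_\ell\le C_\sigma\|H_\ell\tilde f_{\ell-1}-(H_\ell f_{\ell-1})\circ\Gamma\|\le C_hC_\sigma\big(d_{\ell-1}+C\sqrt\epsilon\,\|f_{\ell-1}\|_{(K)}\big).$$
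Solving this recursion and using (6), we obtain
$$\|P\tilde f_L-Pf_L\|\le C_Pd_L+\|P(f_L\circ\Gamma)-Pf_L\|\le CC_P\sqrt\epsilon\sum_{\ell=0}^L(C_hC_\sigma)^{L-\ell}\|f_\ell\|_{(K)}.$$
Substituting (14), and using $\sum_{\ell\le L}C_1^\ell\le2C_1^L$, proves (7).

For Corollary 1, the first filter bank $H_1$ is a pooling filter by Sec. 2.2. The rest of the network is Lipschitz and rotation equivariant, hence Lipschitz for the rotation distance. The claim follows from Theorem 2 with $L=0$ and $P=H_1$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** It suffices to find maps $\Gamma_\epsilon(p,u)$, smooth in $(\epsilon,p,u)$ for $p\in\overline B_2$ and small $|\epsilon|$, such that $\Gamma_0$ is the identity and $X^\epsilon=X\circ\Gamma_\epsilon$ over $B_1$ for every scene in $\mathcal C$. Such a map is a ray perturbation of size $C_{V,\mathcal C}\,\epsilon$, so Theorem 2 applies.

Suppose that $V$ is projective, and extend it to $\mathbb R^3$ by its formula. In homogeneous coordinates its flow is
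$$\exp\left(\epsilon\begin{pmatrix}M&v_0\\-v_1^{\mathsf T}&0\end{pmatrix}\right).$$
On any fixed ball, and for small $\epsilon$, the flow maps segments to segments and preserves the order of their points. So we may take
$$\Gamma_\epsilon(p,u)=\Big(\Psi_\epsilon^{-1}(p),\ \frac{D\Psi_\epsilon^{-1}(p)u}{|D\Psi_\epsilon^{-1}(p)u|}\Big).$$

Suppose instead that $\mathcal C=\Sigma_1\cup\Sigma_2$, with $\Sigma_1$ the inner layer. Each ray from $\overline B_2$ crosses each layer exactly once, and transversally. For small $\epsilon$ the same holds for the deformed layers, in the same order.

Let $y_i\in\Sigma_i$ be the point for which $\Psi_\epsilon(y_i)$ lies on the ray $(p,u)$. It is smooth in $(\epsilon,p,u)$ by the implicit function theorem. Let $\Gamma_\epsilon(p,u)$ be the ray with direction $(y_2-y_1)/|y_2-y_1|$ whose origin is the orthogonal projection of $p$ onto the line $y_1y_2$. For $p\in B_1$, this ray meets the original layers exactly at $y_1$ and then $y_2$. It therefore sees the same color as the ray $(p,u)$ sees in the deformed scene, whatever the holes and colors are.

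**Part (b).** Write $\langle t\rangle$ for the distance from $t$ to the nearest integer.

*Step 1: some visible line is bent.* We claim that there are $p_*\in B_1$ and $|q_*|>2$ such that $D^2V(q_*)[u_*,u_*]$ is not parallel to $u_*=(q_*-p_*)/|q_*-p_*|$.

Otherwise, for each $q$, the polynomial $u\times D^2V(q)[u,u]$ vanishes on an open cone, and hence identically. By divisibility, $D^2V(q)[u,u]=2(v(q)\cdot u)u$ for some smooth field $v$. Equivalently,
$$\partial_j\partial_kV_i=v_j\delta_{ik}+v_k\delta_{ij}.$$
Given $j,k$, choose $i\notin\{j,k\}$. Then $v_k=\partial_k\partial_iV_i$, and so $\partial_jv_k=\partial_i(\partial_j\partial_kV_i)=0$. Thus $v$ is constant on the connected set $\{|q|>2\}$, and $V-(v\cdot q)q$ is affine. This makes $V$ projective, a contradiction.

*Step 2: the layers.* Put $\nu=q_*/|q_*|$, so that $u_*\cdot\nu>0$. Choose a layer $\Sigma_0$ that coincides near $q_*$ with the plane $q\cdot\nu=|q_*|$. For small $\varrho>0$, let $\Sigma_{\pm1}=(1\pm\varrho)\Sigma_0$.

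Rays near $(p_*,u_*)$ cross these layers in three equally spaced parallel planes. The crossing points $y_{-1},y_0,y_1$ therefore satisfy
$$y_{-1}-2y_0+y_1=0. \tag{15}$$
Let $\pi_uw=w-\frac{w\cdot\nu}{u\cdot\nu}u$ be the projection along $u$ onto $\nu^\perp$, and define
$$g(p,u)=\pi_u\big(V(y_{-1})-2V(y_0)+V(y_1)\big).$$
By Step 1 and Taylor's formula, we can fix $\varrho$ so that $g(p_*,u_*)\ne0$. Choose $\xi\perp\nu$ with $\xi\cdot g(p_*,u_*)=1/2$.

Now choose a small ball $\Omega\subset B_1$ about $p_*$ and a small flat disc $\mathcal W\subset\Sigma_1$ about $y_1(p_*,u_*)$. We take them so small that every ray from $\overline\Omega$ to the closed disc of twice the radius crosses the interiors of the three flat parts and satisfies $|\xi\cdot g-1/2|\le1/8$.

*Step 3: the scene.* Put $\theta(q)=\xi\cdot q/\epsilon$, and use the following layers.

- $\Sigma_{-1}$ is black, with holes where $\langle\theta\rangle<1/16$.
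- $\Sigma_0$ is black, with holes where $\langle2\theta\rangle<1/8$.
- $\Sigma_1$ has no holes. It is white at the points of $\mathcal W$ where $\langle\theta\rangle<1/16$, and black elsewhere.

By (15), a ray from $\Omega$ sees white exactly when $y_1\in\mathcal W$ and $\langle\theta(y_{\pm1})\rangle<1/16$ for both signs. The middle layer never blocks such a ray.

With $w=u/(u\cdot\nu)$ and $z_i=(1+i\varrho)|q_*|-p\cdot\nu$, we have
$$\theta(y_i)=(\xi\cdot p+z_i\,\xi\cdot w)/\epsilon.$$
For almost every $p$, the ratio $z_{-1}/z_1$ is irrational. For such $p$, the Riemann–Lebesgue lemma shows that every nonconstant character of the pair $(\theta(y_{-1}),\theta(y_1))$ modulo $1$ has integral tending to zero over $\{u:y_1\in\mathcal W\}$. By Weyl's criterion the pair equidistributes as $\epsilon\to0$. Hence
$$\int X_p\,d\mu\longrightarrow\tfrac1{64}\,\mu\{u:y_1\in\mathcal W\}>0.$$
Dominated convergence gives the claimed lower bound.

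After the deformation, the ray meets the images of the points
$$y_i^\epsilon=y_i-\epsilon\,\pi_uV(y_i)+O(\epsilon^2).$$
If $p\in\Omega$ and $y_1^\epsilon\in\mathcal W$, then
$$\theta(y_{-1}^\epsilon)-2\theta(y_0^\epsilon)+\theta(y_1^\epsilon)=-\xi\cdot g+O(\epsilon).$$
This number is at distance at least $3/8-O(\epsilon)$ from the integers. Seeing white would require the distance to be less than $1/16+1/8+1/16=1/4$. So $X_p^\epsilon=0$ for all $p\in\Omega$ once $\epsilon$ is small. ∎

## Appendix D. Proof of Theorem 4

**The slit scene.** Parts (a) and (b) use the same scene. Let $\delta=\epsilon/12$ and $t=\epsilon e_3$. The sphere of radius $3$ is black, with the slit $|q_3|<\delta$ removed. The sphere of radius $4$ is white on $|q_3|<\delta$ and black elsewhere.

A ray from $B_2$ crosses the two spheres at times $t_1\le5$ and $t_2\le6$, with $t_2-t_1\ge1$. It sees white exactly when $|p_3+t_iu_3|<\delta$ for $i=1,2$. This forces $|u_3|\le2\delta$ and $|p_3|\le11\delta$. Conversely, it holds whenever $|p_3|\le\delta/3$ and $|u_3|\le\delta/12$.

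It follows that $0<\|X\|_*\le C\delta$. Let $\Omega=\{p\in B_1:|p_3|\le\delta/3\}$, whose volume is comparable to $\delta$. For $p\in\Omega$,
$$\tilde X_p=0,\qquad X_p\ge0,\qquad\operatorname{supp}X_p\subset\{|u_3|\le2\delta\},\qquad\int X_p\,d\mu\ge\frac\delta{12}. \tag{16}$$

**Part (a).**

*Step 1: the filter.* Let $E_\rho$ be the Poisson filter, with response $e^{-\rho n}$. Its kernel has mean one and equals
$$\frac{1-e^{-2\rho}}{\big((1-e^{-\rho})^2+e^{-\rho}|u-v|^2\big)^{3/2}}\asymp\frac{\rho}{(\rho+|u-v|)^3},\qquad0<\rho\le1.$$
For a constant $\kappa\ge2$ fixed below, put $\rho_i=\kappa^{-i}$ and
$$H=\sum_{j\ge1}\big(E_{\rho_{2j}}-E_{\rho_{2j+1}}\big).$$
The numbers $e^{-\rho_in}$ are nondecreasing in $i$, so $|\hat h(n)|\le1$. Moreover,
$$|\hat h(n+1)-\hat h(n)|\le\sum_i\rho_ie^{-\rho_in}\le \frac C{n+1}.$$
Thus $H$ is integral Lipschitz. It is also self-adjoint.

*Step 2: test functions.* Let $\varphi$ be the tent function of height one on $[1/2,1]$. For $\rho\le1/2$, put $\varphi_\rho(u)=\varphi(u_3/\rho)$. Write $d=\operatorname{dist}(v_3,[\rho/2,\rho])$. For $0<\rho'\le1$,
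$$0\le E_{\rho'}\varphi_\rho(v)\le\frac{C\rho\rho'}{(\rho'+d)^2},\qquad|E_{\rho'}\varphi_\rho(v)-\varphi_\rho(v)|\le C\sqrt{\rho'/\rho}. \tag{17}$$
For the first bound, the kernel integrates to at most $C\rho'/(\rho'+d)^2$ over each circle of latitude in the support of $\varphi_\rho$. For the second, integrate the kernel against $|\varphi_\rho(u)-\varphi_\rho(v)|\le2\sqrt{|u-v|/\rho}$.

If $|v_3|\le\rho/4$, then $\varphi_\rho\ge1/2$ on a set of measure at least $c\rho^2$ within distance $C\rho$ of $v$. So $E_\rho\varphi_\rho(v)\ge c_0$ for an absolute constant $c_0>0$.

Let $\psi_j=\varphi_{\rho_{2j}}$, and suppose that $|v_3|\le\rho_{2j}/4$. By (17), the terms of $H\psi_j(v)$ with index $i\ne2j$ total at most $C\sum_{i\ne2j}\kappa^{-|i-2j|}$ in absolute value. Fix $\kappa$ so large that this is at most $c_0/2$. Then
$$H\psi_j(v)\ge \frac{c_0}2\quad\text{if }|v_3|\le\frac{\rho_{2j}}4,\qquad\quad|H\psi_j(v)|\le C\min\Big(1,\frac{\rho_{2j}}{|v_3|}\Big)\quad\text{for all }v. \tag{18}$$
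To get the uniform bound in (18), use the first estimate of (17) for $i<2j$ and the second for the remaining pairs. To get the decay when $|v_3|\ge2\rho_{2j}$, use $d\ge|v_3|/2$ and $\sum_i\rho_i/(\rho_i+d)^2\le C/d$.

*Step 3: each layer gains a logarithm.* Let $J$ be the largest integer with $\rho_{2J}/4\ge2\delta$, so that $J\asymp\log(1/\delta)$. Define
$$w(v)=1+\#\{1\le j\le J:|v_3|\le\rho_{2j}/4\},\qquad\Theta_k=\sum_{j=1}^Jj^k\psi_j.$$
The functions $\psi_j$ have disjoint supports, and $w=j$ on the support of $\psi_j$. Hence $0\le\Theta_k\le w^k$.

For $j<w(v)$, the first bound of (18) applies. For $w(v)\le j\le J$, we have $\rho_{2j}/|v_3|\le4\kappa^{-2(j-w(v))}$. Therefore
$$H\Theta_k\ge\frac{c_0}2\sum_{j<w}j^k-C\sum_{j\ge w}j^k\kappa^{-2(j-w)}\ge c_kw^{k+1}-C_k,$$
with positive constants depending only on $k$.

Fix $p\in\Omega$. Let $x_0=X_p$, $x_\ell=\max(Hx_{\ell-1},0)$ and $m_\ell(p)=\int x_\ell\,d\mu$. All the $x_\ell$ are nonnegative, so
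$$\int x_\ell w^k\,d\mu\ge\int (Hx_{\ell-1})\Theta_k\,d\mu=\int x_{\ell-1}H\Theta_k\,d\mu\ge c_k\int x_{\ell-1}w^{k+1}d\mu-C_km_{\ell-1}(p).$$
Iterate this inequality, starting from $(\ell,k)=(L,0)$. By (16), $w=J+1$ on the support of $x_0$. We obtain
$$m_L(p)\ge c_L\,\delta\log^L(1/\delta)-C_L\sum_{\ell<L}m_\ell(p). \tag{19}$$

On $\Omega$, the output for the translated view is zero at every depth. Theorem 2, applied at depth $\ell$, therefore gives
$$\|m_\ell\|_{L^2(\Omega)}\le C_\ell\,\delta^{3/2}\log^\ell(1/\delta).$$
Taking $L^2(\Omega)$ norms in (19), we conclude that for small $\delta$,
$$\mathcal D_\Phi(X,\tilde X)\ge\|m_L\|_{L^2(\Omega)}\ge c_L\,\delta^{3/2}\log^L(1/\delta).$$
Since $\|X\|_*\le C\delta$ and $\epsilon=12\delta$, this proves (a).

**Part (b).** Choose the signs $\hat h(n)$ independently and uniformly. Let $Y_n$ be the zonal harmonic of degree $n$ and norm one about $e_3$.

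Bernstein's inequality for Legendre polynomials [21, Thm. 7.3.3] gives $|Y_n|\le C(1-u_3^2)^{-1/4}$, so $\|Y_n\|_{L^3}\le C$. Hölder's inequality gives $1\le\|Y_n\|_{L^1}^{1/2}\|Y_n\|_{L^3}^{3/2}$, and hence $\|Y_n\|_{L^1}\ge c$.

For $p\in\Omega$, let $\bar x=\sum_n\gamma_nY_n$ be the average of $X_p$ over rotations about $e_3$. By (16) and the Cauchy–Schwarz inequality, $\|\bar x\|\ge c\sqrt\delta$. This averaging commutes with $H$ and does not increase the $L^1$ norm. The inequalities of Khintchine and Minkowski now give
$$\mathbb E\|HX_p\|_{L^1}\ge\mathbb E\|H\bar x\|_{L^1}\ge c\int\Big(\sum_n\gamma_n^2Y_n^2\Big)^{1/2}d\mu\ge c\Big(\sum_n\gamma_n^2\|Y_n\|_{L^1}^2\Big)^{1/2}\ge c\sqrt\delta.$$
For some choice of signs, the mean of $\Phi(X_p)$ over $\Omega$ is therefore at least $c\sqrt\delta$. Since $\Phi(\tilde X_p)=0$ on $\Omega$, we get $\mathcal D_\Phi(X,\tilde X)\ge c\delta\ge c\|X\|_*$.

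**Part (c).** The scene has two pieces.

- A black fence occupies $q_3=3$, $|q_1|,|q_2|\le3$. It has holes where $\langle q_1/\epsilon\rangle<1/16$.
- A wall occupies $q_3=6$, $|q_1|,|q_2|\le1$. It is white where $\langle q_1/(2\epsilon)\rangle\le1/4$ and black elsewhere.

A ray from $p\in B_{3/2}$ toward the wall crosses the square of the fence, and its slope $s=u_1/u_3$ satisfies $|s|\le1$. Its phases at the fence and at the wall are
$$\theta_1=\frac{p_1+(3-p_3)s}{\epsilon},\qquad\theta_2=\frac{p_1+(6-p_3)s}{2\epsilon},\qquad\text{so that}\qquad\theta_1-\theta_2=\frac{p_1-p_3s}{2\epsilon}.$$

Consider the viewpoints $p\in B_1$ with $\langle p_1/(2\epsilon)\rangle\le1/16$ and $|p_3|\le\epsilon/8$. They form a set of volume at least $c\epsilon$. From such a viewpoint $\langle\theta_1-\theta_2\rangle\le1/8$, so every ray that reaches the wall through a hole sees white. The holes occupy one eighth of each period of the fence, and hence $\int X_p\,d\mu\ge c$.

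From $p+\epsilon e_1$ we have instead $\langle\theta_1-\theta_2\rangle\ge3/8$. Every ray that reaches the wall through a hole then has $\langle\theta_2\rangle\ge5/16$, and sees black. Thus $X_{p+\epsilon e_1}=0$. ∎
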